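# The Cube-Root Price of Sparsity in Semi-Stochastic Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how the cost of $\ell_p$-norm multiple kernel learning (MKL) grows with the dual exponent $q=p/(p-1)$. We count value and gradient queries to $n$ smooth convex losses, with regularization $\lambda\propto 1/n$, in the worst case over the number of kernels $F$. Let $q$ be large and the relative error $\varepsilon$ small. For $\varepsilon\ge(\log q)/q$, and in particular for $p=1$, the optimal complexity of randomized methods is $\Theta(n\varepsilon^{-1/3})$. For smaller $\varepsilon$, it lies between $\Omega(n(q/\log q)^{1/3})$ and $O(nq^{1/3}\log(2+\frac1{q\varepsilon}))$. Thus no bound $O(F^{1/q}n\log\frac1\varepsilon)$ holds uniformly in $q$, while the factor $\sqrt q$ of accelerated variance reduction can be improved. As a by-product, we obtain the rate $O(1/N^3)$ after $N$ queries for Euclidean-smooth convex minimization over an $\ell_1$ ball, with no logarithmic factor and no dependence on the dimension.

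## 1 Introduction

In $\ell_p$-norm MKL [2], sparse kernel combinations are obtained by taking $p$ close to 1. The regularizer then has strong convexity of order only $\lambda/q$, and the guarantees of stochastic solvers deteriorate accordingly [3]. Alioscha-Perez, Oveneke, Jiang and Sahli [1] proposed to avoid this loss by running epochs of stochastic variance reduced gradients (SVRG) [4], with a separate descent regime for each kernel. They state a complexity $O(F^{1/q}n\log\frac1\varepsilon)$, which improves as $q$ grows. This raises the question of how much of the dependence on $q$ any method can remove.

We show that a cube root remains. On one side, we give a multi-epochs SVRG method that needs $O(q^{1/3})$ epochs to halve its certified error when $\lambda\propto1/n$, for any number of kernels of any rank. On the other side, we construct problems with $F^{1/q}=O(1)$ on which every randomized method needs $\Omega((q/\log q)^{1/3})$ passes over the data to reach $\varepsilon=1/q$.

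Both results concern queries to general smooth convex losses. We do not bound the arithmetic performed between epochs, and we claim no lower bound for the narrower class of losses that depend only on a linear prediction.

## 2 Related Works

Let $L$ be the smoothness of the losses and $\kappa=L/\lambda$. For one kernel, the optimal complexity is $n+\sqrt{n\kappa}$ up to logarithms [6, 7]. Applied to MKL, the same accelerated methods replace $\kappa$ by $\kappa q_\varepsilon$, where $q_\varepsilon=\min(q,1/\varepsilon)$ (see Table 1). The authors of [1] assume that the whole objective is $L$-smooth. Since the curvature $\lambda/d^k$ in (1) is unbounded over feasible coefficients, we read their $L$ as the smoothness of the losses.

| Type | MKL Method | Norm | Complexity |
|---|---|---|---|
| Stochastic | Obscure [3], as reported in [1] | $1<p\le2$ | $O(qF^{1/q}n/\varepsilon)$ |
| Semi-Stoch | As stated in [1] | $1<p<\infty$ | $O(F^{1/q}n\log\frac1\varepsilon)$ |
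| Semi-Stoch | Katyusha [6] | $1\le p<\infty$ | $O(nq_\varepsilon^{1/2}\log\frac1\varepsilon)$ |
| Semi-Stoch | This work | $1\le p<\infty$ | $O(nq_\varepsilon^{1/3}\log(2+\frac1{q\varepsilon}))$ |
| Lower bound | This work | $p$ close or equal to 1 | $\Omega(n\min(\frac q{\log q},\frac1\varepsilon)^{1/3})$ |

Table 1: Complexities for $\kappa=\Theta(n)$ and small $\varepsilon$. The lower bound is a worst case over $F$.

The closest results concern a single Euclidean-smooth function on an $\ell_1$ ball, a problem posed by Guzmán [8]. Ouyang [9] obtained the rate $1/N^3$ for quadratics. Martínez-Rubio et al. [10] and Loginov et al. [11] obtained it for general convex functions, up to logarithmic factors. Our outer loop follows the idea, found in [11], of combining an accelerated level method [12] with a slowly moving center, there the Steiner point [13]. We use a different center, which removes the logarithms. Its potential is a variant of the Wills functional [14]. We also treat finite sums, blocks of arbitrary dimension and linear convergence.

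Our epochs apply proximal SVRG [5] to a regularized problem. Charging the snapshot variance to the outer loop, so that a constant number of passes suffices, is an idea of RECAPP [15]. Our lower bound uses insensitive zones as in [7], and a chain whose links are distributed among the samples as in [16, 17].

Section 3.1 describes the method, Section 3.2 analyzes it, and Section 3.3 proves the lower bound.

## 3 Proposed MKL via Level Epochs of SVRG

### 3.1 Problem Formulation and Solution

Let $w=(w^1,\dots,w^F)$, where the blocks lie in Euclidean spaces of arbitrary finite dimensions. Unmarked norms are Euclidean and logarithms are natural. The losses $f_1,\dots,f_n$ are convex with $L$-Lipschitz gradients, and $f=\frac1n\sum_tf_t$. For $1\le p<\infty$, consider

$$\min_{d\ge0,\,w}\ \frac12\sum_{k=1}^F\frac{\lambda}{d^k}\|w^k\|^2+f(w)\quad\text{s.t.}\quad\sum_k(d^k)^p\le1.\tag{1}$$

The optimal coefficients satisfy $d^k\propto\|w^k\|^{2/(p+1)}$ [2]. Eliminating them leaves

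$$g=f+R,\qquad R(w)=\frac\lambda2\Big(\sum_k\|w^k\|^r\Big)^{2/r},\qquad r=\frac{2p}{p+1}.\tag{2}$$

The exponent conjugate to $r$ is $2q$, and $r-1=1/(2q-1)$. For $p=1$ we set $q=\infty$ and $(\log q)/q=0$. Write

$$g_*=\min g,\qquad\Gamma=g(0)-g_*,\qquad M=L/n,\qquad\nu=\kappa/n.$$

For $0<\varepsilon<1$, a point $w$ is *$\varepsilon$-accurate* if $g(w)-g_*\le\varepsilon\Gamma$. A *query* $(t,w)$ returns $f_t(w)$ and $\nabla f_t(w)$. The method has two components, whose constants we have not optimized.

**Epochs.** Fix $\tau=1/500$, the learning step $h=\tau/(4L)$ and the number of iterations $m=4n/\tau^2$. The procedure $\mathrm{Epoch}(x,y)$ takes a snapshot at $x$ and starts from $\omega_0=y$. For $i=1,\dots,m$, it draws a uniform sample $t$ and sets

$$\mathcal G_i=\nabla f(x)+\nabla f_t(\omega_{i-1})-\nabla f_t(x),$$

$$\omega_i=\arg\min_w\ \langle\mathcal G_i,w\rangle+R(w)+\frac M2\|w-y\|^2+\frac1{2h}\|w-\omega_{i-1}\|^2.$$

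It then draws an independent uniform index $i(t)\in\{0,\dots,m-1\}$ for each sample, and returns

$$\bar\omega=\frac1m\sum_{i=1}^m\omega_i,\qquad\varphi(w)=\frac1n\sum_{t=1}^n\big[f_t(\omega_{i(t)})+\langle\nabla f_t(\omega_{i(t)}),w-\omega_{i(t)}\rangle\big].$$

An epoch costs $O(n)$ queries, and $\varphi\le f$ always holds.

**Centers.** The center rule is given a point $c$, a linear isometry $U$ from $\mathbb R^F$ into the space of $w$, and a margin $\delta>0$. Put $\delta'=\delta/500$ and $w(v,\beta)=c+\delta'(v+U\beta)$. The rule maintains a convex function $\psi$, initially

$$\psi(v,\beta)=\tfrac12\|v\|^2+\sum_k(\beta_k^2+F^{-2})^{1/2}.$$

For $\xi\in\mathbb R^F$, define

$$\phi(\xi)=\min_{v,\beta}\ V(\xi-\beta)+\psi(v,\beta),\qquad V(\zeta)=\sum_k(1+\zeta_k^2)^{1/2},\tag{3}$$

and let $(v(\xi),\beta(\xi))$ be the minimizer. The current *center* is $z=\mathbb E\,w(v(\xi),\beta(\xi))$, where $\xi$ has density proportional to $\exp(-\phi)$. A *cut* with unit normal $\theta$ adds to $\psi$ the penalty

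$$\big(500+\langle\theta,w(v,\beta)-z\rangle/\delta'\big)_+^3.\tag{4}$$

Computing centers requires no queries.

**Algorithm 1** Level Semi-Stochastic MKL

**Require:** $p,L,\lambda,\varepsilon$

1. Run $(\bar\omega,\varphi)\leftarrow\mathrm{Epoch}(0,0)$. Set $\hat f\leftarrow\varphi$ and $x\leftarrow0$.
2. Let $\bar w$ minimize $\hat f+R$, with value $\underline g$. Choose $s\in\partial R(\bar w)\cap(-\partial\hat f(\bar w))$ and set $\Delta\leftarrow g(x)-\underline g$.
3. If $\Delta\le\varepsilon(g(0)-g(x))$, **return** $x$.
4. Start a *phase*. Obtain $c,U,\bar q$ from Proposition 1. Set $1/\alpha=2+\sqrt\nu+(\nu\bar q)^{1/3}$ and $\delta^2=\Delta/(24M\alpha)$, and initialize the center rule.
5. With $z$ the current center, run $(\bar\omega,\varphi)\leftarrow\mathrm{Epoch}(x,(1-\alpha)x+\alpha z)$.
6. Set $\hat f\leftarrow\max(\hat f,\varphi)$. If $g(\bar\omega)<g(x)$, set $x\leftarrow\bar\omega$.
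7. Let $K=\{\hat f+R\le\underline g+\Delta/2\}$. If $K=\emptyset$ or $g(x)\le\underline g+3\Delta/4$, go to step 2.
8. If $\operatorname{dist}(z,K)>\delta$, make a cut with $\theta$ the unit vector along $z-\operatorname{proj}_K(z)$. In either case, go to step 5.

### 3.2 Convergence Analysis

We first show that a level set is large along only one direction per kernel, and is bounded in $\ell_1$ norm along those directions. Let $R^*$ be the convex conjugate of $R$.

**Proposition 1:** Given $s$ and $\Delta>0$, let $\bar q=\min(q,1+R^*(s)/\Delta)$. There are a point $c$ and an isometry $U$ such that every $w$ with $R(w)+R^*(s)-\langle s,w\rangle\le\Delta$ can be written as

$$w=c+v+U\beta,\qquad\|v\|\le8\sqrt{\Delta/\lambda},\qquad\|\beta\|_1\le7\sqrt{\bar q\Delta/\lambda}.$$

*Proof.* Rescale so that $\lambda=\Delta=1$. Write $s^k=\sigma_ku_k$ with $\sigma_k\ge0$ and $\|u_k\|=1$. Let $U\beta=(\beta_ku_k)_k$ and $\gamma_k=\|w^k\|$. The hypothesis reads $D_1+D_2\le1$, where

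$$D_1=\tfrac12\|\gamma\|_r^2+\tfrac12\|\sigma\|_{2q}^2-\langle\sigma,\gamma\rangle\ge0,\qquad D_2=\sum_k\sigma_k(\gamma_k-\langle u_k,w^k\rangle)\ge0.$$

Let $I=\{k:\gamma_k>4\sigma_k\}$. Since $r\le2$, we have $\|\gamma\|_r^2\ge\|\gamma_I\|^2+\|\gamma_{I^c}\|_r^2$. The Fenchel–Young inequality for $\gamma_{I^c}$ then gives

$$D_1\ge\tfrac12\|\gamma_I\|^2-\langle\sigma,\gamma_I\rangle\ge\tfrac14\|\gamma_I\|^2.$$

Now $\|w^k-\gamma_ku_k\|^2=2\gamma_k(\gamma_k-\langle u_k,w^k\rangle)\le4\gamma_k^2$. Summing separately over $I$ and $I^c$ gives $\|w-U\gamma\|^2\le16D_1+8D_2\le16$.

Let $\bar\gamma$ minimize $D_1$ as a function of $\gamma$. The minimum is zero, and $\|\bar\gamma\|_r^2=\|\sigma\|_{2q}^2=2R^*(s)$. For $r>1$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\ell_r$ [18], so $\|\gamma-\bar\gamma\|_r^2\le4q$. Also $D_1\ge\frac12(\|\gamma\|_r-\|\bar\gamma\|_r)^2$, so

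$$\|\gamma-\bar\gamma\|_r^2\le(2\|\bar\gamma\|_r+\sqrt2)^2\le16R^*(s)+4.$$

Hence $(\gamma-\bar\gamma)/4$ has $\ell_r$ norm at most $\sqrt{\bar q}$.

Split the entries of this vector at magnitude $\bar q^{-p/2}$. The small entries have squared Euclidean norm at most $\bar q^{(r-p(2-r))/2}=1$. The large entries have $\ell_1$ norm at most $\bar q^{(r+p(r-1))/2}=\bar q^{p/2}$. Finally, $\bar q^{p-1}\le\exp(1)$, because $q^{1/(q-1)}\le\exp(1)$ when $p>1$. The claim follows with $c=U\bar\gamma$. □

The next bound is linear in the $\ell_1$ radius and does not involve $F$. It is the source of the cube root.

**Proposition 2:** Suppose that the center rule makes cuts $\theta_1,\dots,\theta_N$ at centers $z_1,\dots,z_N$. Suppose that some $w=c+v+U\beta$, with $\|v\|\le a$ and $\|\beta\|_1\le b$, satisfies $\langle\theta_j,w-z_j\rangle\le-\delta$ for all $j$. Then

$$N\le8+4000\,b/\delta+10^6a^2/\delta^2.$$

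*Proof.* We show that every cut shrinks $Z=\int\exp(-\phi)$ by a constant factor. We use two facts about a density proportional to $\exp(-\phi)$, with $\phi\in C^2$ and $\nabla^2\phi\succ0$:

- Every closed halfspace containing the mean has probability at least $\exp(-1)$ (Grünbaum's inequality, see [19]).
- Every square-integrable $C^1$ function $\eta$ satisfies $\operatorname{Var}\eta\le\mathbb E\langle(\nabla^2\phi)^{-1}\nabla\eta,\nabla\eta\rangle$ (the Brascamp–Lieb inequality [20]).

*Regularity.* The function $\psi$ is coercive and $C^2$, its Hessian is positive definite, and $\psi-\frac12\|v\|^2$ is convex. By the implicit function theorem, the minimizer in (3) is $C^1$ in $\xi$. Put

$$\zeta=\xi-\beta(\xi),\qquad\rho_k=(1+\zeta_k^2)^{1/2},\qquad H=\nabla^2V(\zeta)=\operatorname{diag}(\rho_k^{-3}).$$

Then $\nabla\phi(\xi)=\nabla V(\zeta)$, and $\nabla\psi=(0,\nabla V(\zeta))$ at the minimizer. Differentiating both identities along a direction $\dot\xi=\dot\zeta+\dot\beta$ gives

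$$\dot\xi^\top\nabla^2\phi\,\dot\xi=\dot\zeta^\top H\dot\zeta+(\dot v,\dot\beta)^\top\nabla^2\psi\,(\dot v,\dot\beta)\ge\dot\zeta^\top H\dot\zeta+\|\dot v\|^2.\tag{5}$$

The equality shows that $\nabla^2\phi\succ0$. Freezing $(v,\beta)$ in (3) gives an upper bound on $\phi$ that is tight at $\xi$, so $\nabla^2\phi\preceq H$. Therefore $\partial_k\zeta_k=\rho_k^3\partial_k^2\phi\in[0,1]$.

Since $V$ is 1-Lipschitz in $\ell_1$, we have $\phi\ge V$. Moreover $V(\zeta)+\frac12\|v(\xi)\|^2\le\phi(\xi)\le V(\xi)+\psi(0,0)$. All moments below are thus finite, and integration by parts has no boundary terms.

*Moments.* We have $\partial_k\phi=\zeta_k/\rho_k$. Integrating $\zeta_k\rho_k^3\,\partial_k\phi$ by parts gives

$$\mathbb E(\rho_k^4-\rho_k^2)=\mathbb E\big[(4\rho_k^3-3\rho_k)\,\partial_k\zeta_k\big]\le4\,\mathbb E\rho_k^3.$$

Hence $\mathbb E\rho_k^4\le5\,\mathbb E\rho_k^3\le5(\mathbb E\rho_k^4)^{3/4}$, so $\mathbb E\rho_k^4\le625$ and $\mathbb E\rho_k^3\le125$.

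Fix a cut $\theta$ at the center $z$. Let $\vartheta=U^\top\theta$, so that $\|\vartheta\|\le1$, and let $\eta=\langle\theta,v(\xi)\rangle-\langle\vartheta,\zeta\rangle$. By Cauchy–Schwarz and (5),

$$\dot\eta^2\le\Big(1+\sum_k\vartheta_k^2\rho_k^3\Big)\,\dot\xi^\top\nabla^2\phi\,\dot\xi.$$

The Brascamp–Lieb inequality gives $\operatorname{Var}\eta\le126$. Furthermore,

$$Y:=\langle\theta,w(v(\xi),\beta(\xi))-z\rangle/\delta'=\langle\vartheta,\xi-\mathbb E\xi\rangle+\eta-\mathbb E\eta.$$

By the inequalities of Grünbaum, Chebyshev and Markov, the event

$$Y\ge-40\quad\text{and}\quad\sum_k\vartheta_k^2\rho_k^4\le10^4\tag{6}$$

has probability at least $\exp(-1)-126/1600-625/10^4>1/5$.

*Effect of a cut.* We claim that the cut raises $\phi(\xi)$ by at least 1 on the event (6). Take any $(v',\beta')$, and define $\zeta'=\xi-\beta'$ and $\rho_k'$ accordingly. Before the cut, its objective in (3) exceeds $\phi(\xi)$ by at least

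$$\tfrac12\|v'-v(\xi)\|^2+\sum_kD_k,\qquad D_k=\rho_k'-(1+\zeta_k\zeta_k')/\rho_k,\tag{7}$$

where the $D_k\ge0$ are the Bregman divergences of the terms of $V$. We may assume that (7) is at most 1. With $e_k=|\zeta_k'-\zeta_k|$,

$$e_k^2=\rho_kD_k(\rho_k\rho_k'+1+\zeta_k\zeta_k')\le2\rho_k^2(\rho_k+e_k)D_k.$$

Thus $e_k\le2\rho_k^2D_k+(2\rho_k^3D_k)^{1/2}\le4\rho_k^2\sqrt{D_k}$. By (6) and Cauchy–Schwarz, $|\langle\vartheta,\zeta'-\zeta\rangle|\le400$. Since also $\|v'-v(\xi)\|\le2$, the penalty (4) at $(v',\beta')$ is at least $(500-40-402)^3>1$. This proves the claim.

A cut never lowers $\phi$, so it multiplies $Z$ by at most $1-\frac15(1-\exp(-1))\le\exp(-1/8)$. Initially $Z\le\int\exp(-V)$. The pair $(v/\delta',\beta/\delta')$ from the hypothesis incurs no penalty. Substituting it in (3) shows that, after all the cuts,

$$Z\ge\exp\Big(-\frac{a^2}{2\delta'^2}-\frac b{\delta'}-1\Big)\int\exp(-V).$$

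Comparing the two bounds on $Z$ completes the proof. □

We next show that one epoch can replace a gradient step on a function of smoothness $O(L/n)$.

**Proposition 3:** Let $0<\alpha\le1/2$, $y=(1-\alpha)x+\alpha z$ and $(\bar\omega,\varphi)=\mathrm{Epoch}(x,y)$.

(i) For any closed convex $R$ that is finite at $x$, with probability at least $1/2$,

$$g(\bar\omega)\le(1-\alpha)g(x)+\alpha(\varphi+R)(z')+3M\alpha^2\|z'-z\|^2\quad\text{for all }z'.\tag{8}$$

(ii) For $R$ as in (2) and $x=y=0$, we have $\mathbb E[g(0)-\min(\varphi+R)]\le5(1+\nu)\Gamma$.

*Proof.* Let $u$ minimize $G=g+\frac M2\|\cdot-y\|^2$. There are $s_*\in\partial R(u)$ and $s_i\in\partial R(\omega_i)$ with

$$\nabla f(u)+s_*+M(u-y)=0,\qquad\omega_{i-1}-\omega_i=h\big(\mathcal G_i+s_i+M(\omega_i-y)\big).\tag{9}$$

Define the nonnegative quantities

$$A=M\|y-u\|^2,\qquad W=\frac1{Ln}\sum_t\|\nabla f_t(x)-\nabla f_t(u)\|^2,\qquad\Lambda=A+W,$$

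$$S_i=\langle\nabla f(\omega_i)-\nabla f(u),\omega_i-u\rangle,\qquad S_i'=\langle s_i-s_*,\omega_i-u\rangle+M\|\omega_i-u\|^2.$$

*The iterates.* By (9),

$$\omega_{i-1}-u-h(\mathcal G_i-\nabla f(u))=\omega_i-u+h\big(s_i-s_*+M(\omega_i-u)\big).$$

Cocoercivity bounds the conditional second moment of $\mathcal G_i-\nabla f(u)$ by $2L(S_{i-1}+W)$. Taking squared norms and using $2hL\le1$, we obtain

$$\mathbb E\|\omega_i-u\|^2+h\,\mathbb E(S_{i-1}+2S_i')\le\mathbb E\|\omega_{i-1}-u\|^2+2h^2LW.$$

Sum this inequality, including one extra iteration for the analysis. Since $hm=1/(\tau M)$ and $2(m+1)h^2L\le1/M$,

$$M\,\mathbb E\|\omega_m-u\|^2\le\Lambda,\qquad\frac1m\sum_{i=0}^m\mathbb ES_i+\frac2m\sum_{i=1}^m\mathbb ES_i'\le\tau\Lambda.\tag{10}$$

*The lower model.* Let $\varphi_R(w)=\frac1m\sum_{i=1}^m[R(\omega_i)+\langle s_i,w-\omega_i\rangle]$, so that $\varphi_R\le R$. Put $\Phi=\varphi+\varphi_R$ and $e=M(y-u)-\nabla\Phi$. Define the nonnegative errors

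$$X_1=G(\bar\omega)-G(u),\qquad X_2=g(u)-\Phi(u),\qquad X_3=\|e\|^2/M,$$

and let $X$ be their sum. Then

$$\Phi(w)=g(u)-X_2+\langle M(y-u)-e,\,w-u\rangle.\tag{11}$$

Convexity gives $G(\omega_i)-G(u)\le S_i+S_i'$. At $u$, the tangents of $f$ and $R$ taken at $\omega_i$ fall short by at most $S_i$ and $S_i'$, respectively. By (10), $\mathbb EX_1\le\tau\Lambda$ and $\mathbb EX_2\le\tau\Lambda$.

Let $\bar{\mathcal G}=\frac1m\sum_{i=1}^m\mathcal G_i$ and $\bar\nabla=\frac1m\sum_{i=0}^{m-1}\nabla f(\omega_i)$. Averaging (9) gives

$$e=M(\bar\omega-u)-\tau M(\omega_0-\omega_m)+(\bar{\mathcal G}-\bar\nabla)+(\bar\nabla-\nabla\varphi).$$

By (10), the first two terms have second moments at most $\tau M\Lambda/2$ and $4\tau^2M\Lambda$. The third is an average of martingale differences, with second moment at most $\frac{2L}m(\tau\Lambda+W)\le\tau^2M\Lambda$. Given the iterates, the fourth is an average of $n$ independent centered vectors. By cocoercivity, its second moment is at most $\frac L{nm}\sum_i\mathbb ES_i\le\tau M\Lambda$.

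Consequently $\mathbb EX_3\le4(\frac32\tau+5\tau^2)\Lambda\le8\tau\Lambda$, and $\mathbb EX\le\Lambda/50$.

*Part (i).* With probability at least $1/2$, we have $X\le\Lambda/25$. Let $x'=(1-\alpha)x+\alpha z'$ and $B=M\|x'-y\|^2=M\alpha^2\|z'-z\|^2$. Since $g(\bar\omega)\le g(u)+A/2+X_1$, identity (11) yields

$$\begin{aligned}g(\bar\omega)&\le\Phi(x')-A/2+\sqrt{AB}+X_1+X_2+\sqrt{X_3}\,(\sqrt A+\sqrt B)\\&\le\Phi(x')-A/4+3B+X_1+X_2+3X_3.\end{aligned}$$

Smoothness and convexity give, for every $w$,

$$g(w)-\Phi(w)\ge f(w)-\varphi(w)\ge\frac1{2Ln}\sum_t\|\nabla f_t(w)-\nabla f_t(\omega_{i(t)})\|^2.$$

Applying this at $x$ and at $u$ shows that $W/4\le g(x)-\Phi(x)+X_2$. As $\Phi$ is affine and $\alpha\le1/2$,

$$\Phi(x')\le(1-\alpha)g(x)+\alpha(\varphi+R)(z')-W/8+X_2.$$

Thus (8) holds with an additional term $3X-\Lambda/8$ on the right, and this term is nonpositive.

*Part (ii).* Here $\Gamma\ge G(0)-G(u)\ge\Lambda/2$, so $\mathbb EX\le\Gamma/25$. By (11), $\Phi(0)\ge g_*-X$ and $\|\nabla\Phi\|^2\le2M(A+X)$. Homogeneity gives

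$$R(w)=2R(w/2)+R(w)/2\ge\varphi_R(w)+\varphi_R(0)+\tfrac\lambda4\|w\|^2.$$

Also $\varphi_R(0)\ge\Phi(0)-g(0)$, because $\varphi(0)\le g(0)$. Therefore

$$g(0)-\min(\varphi+R)\le2(g(0)-\Phi(0))+\|\nabla\Phi\|^2/\lambda\le2(\Gamma+X)+2\nu(A+X).$$

Taking expectations proves the claim. □

**Theorem 1:** Consider (1) with $1\le p<\infty$, any $F$, and convex $L$-smooth losses. Algorithm 1 returns an $\varepsilon$-accurate point after an expected number of queries

$$O\Big((n+\sqrt{n\kappa})\log\frac{2+\kappa/n}{\varepsilon}\;+\;n^{2/3}(\kappa q_\varepsilon)^{1/3}\log\Big(2+\frac1{q\varepsilon}\Big)\Big),$$

where the implied constant is absolute.

*Proof.* Since $\hat f\le f$, we have $\underline g\le g_*$, and step 3 certifies the accuracy. By step 7, each phase multiplies $\Delta$ by at most $3/4$.

In a phase, the choice of $s$ gives $\hat f(w)\ge\underline g+R^*(s)-\langle s,w\rangle$. Proposition 1 therefore applies to every point of $K$. Taking $w=0$ gives $R^*(s)\le g(0)-\underline g\le\Gamma+\Delta$, so $\bar q\le\min(q,2+\Gamma/\Delta)$.

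The sets $K$ of a phase are nested. Any point of the last nonempty one satisfies the hypothesis of Proposition 2. The number of cuts is thus

$$O\big(1+\sqrt{\nu\bar q\alpha}+\nu\alpha\big)=O(1/\alpha).$$

Call an epoch *successful* if (8) holds. Consider a successful epoch that neither ends the phase nor causes a cut. There is then $z'\in K$ with $\|z'-z\|\le\delta$. For the snapshot $x$, which satisfies $g(x)>\underline g+3\Delta/4$, we get

$$g(\bar\omega)\le(1-\alpha)g(x)+\alpha(\underline g+\Delta/2)+\alpha\Delta/8\le g(x)-\alpha\Delta/8.$$

This can happen at most $2/\alpha$ times. Hence a phase has $O(1/\alpha)$ successful epochs.

A phase starts only if $\Delta>\varepsilon(\Gamma-\Delta)$, which implies $\Delta>\varepsilon\Gamma/2$. By Proposition 3(ii) and Jensen's inequality, the number of phases $J$ satisfies $\mathbb EJ=O(\log\frac{2+\nu}\varepsilon)$. If $\Gamma=0$, the same proposition gives $J=0$. Counting phases backwards from the last,

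$$\sum_{\text{phases}}\bar q^{1/3}\le2J+\sum_{i\ge0}\min\Big(q,\frac2\varepsilon\Big(\frac34\Big)^i\Big)^{1/3}=2J+O\Big(q_\varepsilon^{1/3}\log\Big(2+\frac1{q\varepsilon}\Big)\Big).$$

Each epoch succeeds with conditional probability at least $1/2$, so the expected number of epochs in step 5 is at most twice the expected number of successful ones. Summing $1/\alpha$ over the phases, using $\nu^{1/3}\le1+\sqrt\nu$, and multiplying by $O(n)$ gives the bound. □

### 3.3 Lower Bound

The construction hides a chain of $T$ useful kernels among many others. Concentrating the weight on the chain costs about $\lambda T^2(\log T)/q$ in the regularizer, whereas missing its end costs about $L/(nT)$ in the loss. Finding each link takes a constant fraction of a pass.

**Theorem 2:** Let $n\ge2$, $1\le p<\infty$ and $\varepsilon\le1/40$. Let $T\ge1$ be an integer with

$$512\,T^3\max\Big(\varepsilon,\frac{\log(101T^4)}q\Big)\le\frac\kappa n,\qquad F\ge101T^4.\tag{12}$$

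For every randomized method making at most $nT/48$ queries, there is an instance of (1), with one-dimensional blocks and convex $L$-smooth losses, on which its output satisfies $g(w)-g_*>2\varepsilon\Gamma$ with probability at least $1/2$. In particular, the expected error exceeds $\varepsilon\Gamma$.

*Proof.* *The instance.* Divide the first $F_0=1+100T^4$ coordinates into one coordinate $k_0$ and $T$ groups of size $100T^3$. Draw $k_j$ uniformly from group $j$. Fix two disjoint sets of $n'=\lfloor n/2\rfloor$ samples. For $j=1,\dots,T$, draw $\pi_j$ uniformly from the first set if $j$ is odd, and from the second otherwise. All draws are independent. Put

$$\rho=T+1,\qquad\theta=\frac1{2\rho},\qquad\mu=\frac M{8T},\qquad\sigma=F_0^{-1/q}.$$

Let $Q$ consist of the vectors in $[0,1]^F$ that are supported on the first $F_0$ coordinates and have sum at most $\rho$. Define

$$H_j=\{w:w^{k_{j-1}}-w^{k_j}\le\theta\},\qquad K_t=Q\cap\bigcap_{j:\pi_j=t}H_j,$$

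$$f_t(w)=\frac L2\operatorname{dist}(w,K_t)^2-\mu w^{k_0}-\lambda\sigma\rho\sum_{k\le F_0}w^k.\tag{13}$$

These losses are convex and $L$-smooth. The answer to a query is determined by $\operatorname{proj}_{K_t}(w)$.

*The cost of missing $k_T$.* Let $R_0$ be $R$ plus the last term of (13), and let $B=\lambda\sigma\rho^2/2\le2\lambda T^2$. Hölder's inequality gives $\|w\|_r^2\ge\sigma(\sum_{k\le F_0}w^k)^2$, so $R_0\ge-B$.

The indicator vector of $\{k_0,\dots,k_T\}$ belongs to every $K_t$. Evaluating $g$ there, and using $1-\sigma\le(\log F_0)/q$ with (12), gives

$$g_*\le-B-\mu+\lambda\rho^2(1-\sigma)/2\le-B-31\mu/32.\tag{14}$$

For any $w$, let $P=\operatorname{proj}_Q(w)$. Since $K_t\subseteq Q$,

$$\operatorname{dist}(w,K_t)^2\ge\|w-P\|^2+\operatorname{dist}(P,K_t)^2.$$

Links assigned to the same sample involve disjoint coordinates. Also $\frac L2\|w-P\|^2-\mu(w^{k_0}-P^{k_0})\ge-\mu^2/(2L)\ge-\mu/8$. Therefore

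$$g(w)\ge-B-\frac\mu8-\mu P^{k_0}+\frac M4\sum_{j=1}^T(P^{k_{j-1}}-P^{k_j}-\theta)_+^2.\tag{15}$$

As $g(0)=0$, this gives $\Gamma\le B+9\mu/8$. By (12) and $\varepsilon\le1/40$, we get $2\varepsilon\Gamma\le\mu/8$.

Suppose that $P^{k_T}\le\theta$. By telescoping and Cauchy–Schwarz, the last term of (15) is at least $2\mu(P^{k_0}-\frac12)_+^2$. Minimizing over $P^{k_0}$ gives $g(w)\ge-B-3\mu/4$. Together with (14), this shows that

$$P^{k_T}\le\theta\quad\Longrightarrow\quad g(w)-g_*>2\varepsilon\Gamma.\tag{16}$$

*The cost of finding $k_T$.* Fix the random choices of the method. Run it, for at most $nT/48\le n'T/16$ queries, against a simulated oracle with a counter $j$ that starts at 0. On a query $(t,w)$, the oracle first increments $j$ if $j<T$ and $t=\pi_{j+1}$. It then answers using the projection $P'$ of $w$ onto

$$Q\cap\bigcap_{i\le j:\,\pi_i=t}H_i.$$

When the counter equals $j$, the simulated history depends only on $k_1,\dots,k_j$ and $\pi_1,\dots,\pi_{j+1}$. The remaining draws are still independent and uniform. We bound the probabilities of three events.

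1. *Some simulated answer is wrong.* An answer is correct if $P'\in K_t$. After the update, $\pi_{j+1}\ne t$ whenever $j<T$, by parity if the counter was incremented. A wrong answer thus requires some $i\ge j+2$ with $\pi_i=t$ and $P'^{\,k_{i-1}}>\theta$. A point of $Q$ has at most $\rho/\theta\le8T^2$ coordinates above $\theta$. The probability is at most $8T^2/(100T^3n')$ per query, and at most $1/200$ in total.

2. *The counter reaches $T$.* While the counter equals $j-1$, the answers do not depend on $\pi_j$ until that sample is queried. The $j$-th increment therefore takes at most $n'/8$ queries with probability at most $1/8$. Reaching $T$ within the budget requires more than $T/2$ such fast increments. By Markov's inequality, this has probability at most $1/4$.

3. *The counter stays below $T$, but the output has $P^{k_T}>\theta$.* Here $k_T$ is still uniform, so the probability is at most $8T^2/(100T^3)\le0.08$.

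These bounds sum to less than $1/2$. Outside the three events, the true and simulated runs coincide and (16) applies. Averaging over the random choices of the method, some fixed instance has the stated property. □

Let $\mathcal W^*$ be the least number of queries with which a randomized method finds an $\varepsilon$-accurate point, with probability at least $2/3$, on every instance with the given $n,\kappa,p$ and any $F$.

**Corollary 1:** Fix $\nu=\kappa/n$. There are $q_0$ and $\varepsilon_0>0$ such that, for $n\ge2$, $q\ge q_0$ and $\varepsilon\le\varepsilon_0$,

$$\mathcal W^*=\Theta(n\varepsilon^{-1/3})\qquad\text{if }\varepsilon\ge(\log q)/q,$$

$$\Omega\big(n(q/\log q)^{1/3}\big)\le\mathcal W^*\le O\big(nq^{1/3}\log(2+\tfrac1{q\varepsilon})\big)\qquad\text{otherwise}.$$

All constants depend only on $\nu$.

*Proof.* The upper bounds follow from Theorem 1 and Markov's inequality, since $\log\frac1\varepsilon=O(q_\varepsilon^{1/3}\log(2+\frac1{q\varepsilon}))$. For the lower bounds, apply Theorem 2 with $T=\lfloor c_\nu\min(1/\varepsilon,q/\log q)^{1/3}\rfloor$ and $c_\nu>0$ small enough. □

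At $\varepsilon=1/q$, these instances need only $F=O(q^{4/3})$ kernels, so $F^{1/q}=O(1)$. The bound stated in [1] would then be $O(n\log q)$. With $L$ the smoothness of the losses, it cannot hold with a constant independent of $q$. The logarithmic gap in the second case of Corollary 1 remains open.

**Corollary 2:** An average of $n$ convex $L$-smooth functions on $\mathbb R^F$ can be minimized over an $\ell_1$ ball of radius $\rho$, to absolute error $\epsilon$, with

$$O\big(n\log(2+L\rho^2/\epsilon)+n^{2/3}(L\rho^2/\epsilon)^{1/3}\big)$$

expected queries. The second term is necessary when $L\rho^2/(n\epsilon)$ exceeds an absolute constant and $F$ is large enough. For $n=1$, a deterministic method has error $O(L\rho^2/N^3)$ after $N$ queries.

*Proof.* Let $R$ be the indicator function of the ball. Start with $\hat f$ the tangent of $f$ at 0 and $x$ its minimizer over the ball, so that $\Delta\le L\rho^2/2$. Run the phases until $\Delta\le\epsilon$, with $c=0$, $U$ the identity and $1/\alpha=2+(M\rho^2/\Delta)^{1/3}$. Proposition 2, with $a=0$ and $b=\rho$, gives $O(1/\alpha)$ cuts per phase. As in Theorem 1, a phase takes $O(1/\alpha)$ expected epochs, and the cube roots sum geometrically.

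For $n=1$, replace the epoch by a projected gradient step of length $1/L$ from $y$, with $\varphi$ the tangent at $y$. Then (8) always holds.

For the lower bound, delete the last term of (13) and minimize over the ball of radius $\rho=T+1$. The proof of Theorem 2 gives an error of at least $\mu/4\ge L\rho^2/(128nT^3)$ with probability at least $1/2$. Rescaling gives any other radius. The case $n=1$ follows from $n=2$, since two queries simulate one query to the average. □
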